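\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{claim}{Claim}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Proximal Point Method on Riemannian Manifolds\\ without Convexity near the Solution Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bento, Ferreira and Oliveira proved convergence of the proximal point method on Hadamard manifolds for maxima of smooth functions that are convex on a level set. We replace convexity by a bound on a number $\mu\in[0,1]$, the sweeping modulus. On any complete Riemannian manifold, and for any lower semicontinuous objective bounded below, the sequence has finite length as soon as $\mu<1/2$ at one accumulation point. A smooth example in the plane shows that $1/2$ is the exact threshold. The modulus vanishes under the Kurdyka--\L ojasiewicz inequality. It also vanishes when the concave curvature of the level sets, multiplied by their distance to the limiting level set, tends to zero. Its vanishing is preserved by finite minima and by Lipschitz, metrically regular changes of variables.
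\end{abstract}

\section{Introduction}
Let $M$ be a Riemannian manifold with distance $d$, and consider the problem
\begin{equation}\label{P}
\min f(p)\qquad\text{s.t. } p\in M.
\end{equation}
The proximal point method of Martinet \cite{M70} and Rockafellar \cite{R76} was carried over to Hadamard manifolds by Ferreira and Oliveira \cite{FO}, for convex $f$, in the form
\begin{equation}\label{PPM}
p^{k+1}\in\argmin_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}d^2(p,p^k)\Big\},\qquad k=0,1,\ldots.
\end{equation}
Bento, Ferreira and Oliveira \cite{BFO} studied this iteration on a Hadamard manifold for $f=\max\{f_1,\ldots,f_m\}$ bounded below. Write $L_f(t)=\{p:f(p)\le t\}$. They take $p^0\in L_f(f(q))$, gradients $\grad f_i$ that are $L_i$-Lipschitz on an open convex set containing $L_f(f(q))$, and $\max_iL_i<\lambda_k\le\bar\lambda$. Their Theorem 4.1 states that accumulation points are stationary, and that $\{p^k\}$ converges to a minimizer if, for some $c\in(\inf f,f(q))$,
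\begin{itemize}
\item[{\bf h1)}] the set $U^*$ of minimizers is nonempty;
\item[{\bf h2)}] both the set $L_f(c)$ and the restriction of $f$ to it are convex;
\item[{\bf h3)}] the Clarke subgradients of $f$ are bounded away from zero on $L_f(f(q))\setminus L_f(c)$.
\end{itemize}
The role of {\bf h3} is to bring the iterates into $L_f(c)$, where the problem is convex. The extension to infinite maxima in \cite{BFO2} keeps this convexity assumption.

Later convergence results follow two main routes. The first uses convexity or quasiconvexity \emph{in the metric of the algorithm}; see Papa Quiroz and Oliveira \cite{PO} and Ba\v c\'ak \cite{Bacak}. Here finite length comes from the theory of self-contracted curves \cite{MP,DDDL,DDDR,ST}, and relaxations of such curves are studied in \cite{DDD,LMV}. Dao and Tam \cite{DT} obtained local convergence for minima of convex functions in Euclidean space. The second route uses the Kurdyka--\L ojasiewicz (KL) inequality; see Attouch and Bolte \cite{AB}, Bolte, Daniilidis, Ley and Mazet \cite{BDLM}, and, on general Riemannian manifolds, Bento, Cruz Neto and Oliveira \cite{BCO}. Neither route contains the other, since a convex function may fail the KL inequality \cite{BDLM}. For functions that become convex after a change of variables, bounds on the objective values are given in \cite{FHH}. Other notions of generalized convexity, which we do not consider, are treated in \cite{GL,KL}.

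We give one convergence criterion that contains the quasiconvex and the KL criteria and has an optimal constant. We verify it for large classes of functions that satisfy neither of them:
\begin{itemize}
\item The level sets may be nonconvex, with concave curvature tending to infinity. It suffices that this curvature be at most $\sigma_n/\Delta$, where $\Delta$ is the distance to the limiting level set and $\sigma_n>0$ depends only on $n=\dim M$. The order $1/\Delta$ is optimal, already in the plane.
\item The objective may be a finite minimum of functions, each of which is KL or quasiconvex after its own bi-Lipschitz change of variables, in its own Riemannian metric. The method needs no knowledge of this representation.
\end{itemize}
No assumption is made on the curvature of $M$, the objective is only lower semicontinuous, and no positive lower bound on $\lambda_k$ is needed.

The paper proceeds as follows. Section \ref{s:not} fixes the notation. Section \ref{s:paths} proves a length estimate for Euclidean paths. Section \ref{s:mod} introduces the sweeping modulus and bounds it for the classes above. The main theorem is stated and proved in Section \ref{s:ppm}. Section \ref{s:ex} contains two applications and the example showing sharpness, one computation for which is left to the Appendix.

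\subsection{Notation and terminology}\label{s:not}
All manifolds are smooth, connected, complete and finite dimensional, so closed bounded sets are compact; see \cite{S96}. The open ball is $B_r(p)$, the distance from $p$ to a set $S$ is $d(p,S)$, and the Euclidean norm is $|\cdot|$. A \emph{convex ball} is a ball small enough to be strongly convex. On it, $\exp_p^{-1}z$ and $d^2(p,z)$ are smooth in $(p,z)$. A unit vector $u\in T_pM$ is a \emph{normal} to a closed set $S$ at $p\in S$ if $d(\exp_p(hu),S)=h$ for some $h>0$.

Functions take values in $\mathbb R\cup\{+\infty\}$ and are lower semicontinuous. We write $v\in\hat\partial f(p)$ if $v=\grad\phi(p)$ for a $C^1$ function $\phi$ with $\phi\le f$ near $p$ and $\phi(p)=f(p)$. A point $p\in\dom f$ is \emph{stationary} if there are $p_j\to p$ and $v_j\in\hat\partial f(p_j)$ with $f(p_j)\to f(p)$ and $\|v_j\|\to0$. For locally Lipschitz $f$ this implies the Clarke condition $0\in\partial^\circ f(p)$ used in \cite{BFO}.

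We say that $f$ is \emph{KL at} $\bar p\in\dom f$ if there are $r_0>0$ and a homeomorphism $\varphi$ of $[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,\infty)$, such that
\begin{equation}\label{KL}
\varphi'(f(p)-f(\bar p))\,\|v\|\ge1
\end{equation}
whenever $p\in B_{r_0}(\bar p)$, $0<f(p)-f(\bar p)<r_0$ and $v\in\hat\partial f(p)$. Concavity of $\varphi$ is not required.

\section{Paths with supporting half-spaces}\label{s:paths}
This section is Euclidean, and only its last lemma is used later. The integrated support function $W$ below is a form of the mean width argument of Manselli and Pucci \cite{MP}. Induction on the dimension was used for self-contracted curves by Stepanov and Teplitskaya \cite{ST}.

Let $B$ be the closed unit ball of $\mathbb R^m$, $m\ge0$. We give affine functions $b$ on $\mathbb R^m$ the norm $\|b\|=\max_B|b|$. The Lipschitz constant of $b$ is at most $\|b\|$.

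\begin{definition}
A supported path in dimension $m$ consists of a piecewise affine, $1$-Lipschitz path $t\mapsto a_t$ of affine functions, defined on a compact interval $J$, a Borel set $E\subset J$, and a Borel map $E\ni t\mapsto u_t\in B$, such that
\[
a_s(u_t)\le a_t(u_t),\qquad t\in E,\quad s\in J,\quad s\ge t.
\]
For an interval $I\subset J$ we put $\Gamma(I)=\int_{E\cap I}|\dot a_t(u_t)|\,dt$ and $D(I)=\diam\{a_t:t\in I\}$.
\end{definition}
Note that $\Gamma(I)\le|I|$, and that the restriction of a supported path to a compact subinterval is a supported path.

\begin{proposition}\label{p:key}
For every $m\ge0$ and $\varepsilon>0$ there is $C>0$ such that all supported paths in dimension $m$ satisfy
\begin{equation}\label{key}
\Gamma(J)\le\varepsilon|J|+C\,D(J).
\end{equation}
\end{proposition}
\begin{proof}
Put $h_t=\max_{s\ge t}a_s$. This is a convex function on $B$, nonincreasing in $t$. If $m=0$, then $h$ is a nonincreasing Lipschitz function that equals $a$ on $E$. Hence $\dot h=\dot a$ almost everywhere on $E$, and $\Gamma(J)\le D(J)$. Now let $m\ge1$ and assume the result in dimension $m-1$.

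\emph{Step 1: directions close to a hyperplane.} For an affine hyperplane $H$ meeting $B$, let $D_H$ be the diameter in the seminorm $\max_{H\cap B}|b|$. We claim that for each $\varepsilon>0$ there are $\eta,C_1>0$, independent of $H$, such that
\begin{equation}\label{thin}
d(u_t,H\cap B)\le\eta\ \text{ for all }t\in E\quad\Longrightarrow\quad\Gamma(J)\le\varepsilon|J|+C_1D_H(J).
\end{equation}
Take $\eta\le1$ and let $u'_t$ be the projection of $u_t$ onto $H\cap B$. Then $(a_s-a_t)(u'_t)\le\eta(s-t)$ for $s\ge t$. The set $H\cap B$ is an affine image of the unit ball of $\mathbb R^{m-1}$. Therefore the restrictions of $a'_t=(a_t-\eta t)/2$ to this set, together with $u'_t$, define a supported path in dimension $m-1$. Moreover $|\dot a_t(u_t)|\le2|\dot a'_t(u'_t)|+2\eta$. If $C_1$ is the constant for $(m-1,\varepsilon/4)$, we get
\[
\Gamma(J)\le\frac\varepsilon2|J|+C_1\big(D_H(J)+\eta|J|\big)+2\eta|J|.
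\]
This gives \eqref{thin} when $(C_1+2)\eta\le\varepsilon/2$.

\emph{Step 2: an alternative.} Let $\varepsilon_*\in[0,1]$ be the infimum of those $\varepsilon$ for which \eqref{key} holds in dimension $m$ with some $C$. Suppose that $\varepsilon_*>0$. Take $C_1$ from Step 1 for $\varepsilon_*/4$, and set
\[
A=\max\{3,4C_1/\varepsilon_*\},\qquad\varepsilon_1=\varepsilon_*\Big(1-\frac1{2A}\Big),\qquad W(t)=\int_Bh_t(v)\,dv.
\]
Call $I=[\alpha,\beta]\subset J$ a \emph{block} if $|I|=A\,D(I)>0$. We claim that there is $c>0$ such that every block of every supported path satisfies
\begin{equation}\label{alt}
\Gamma(I)\le\varepsilon_1|I|\qquad\text{or}\qquad W(\alpha)-W(\beta)\ge c|I|.
\end{equation}

Assume not. After subtracting fixed affine functions and rescaling, we obtain supported paths $(a^j,E^j,u^j)$ having $[0,1]$ as a block, with
\[
a^j_0=0,\qquad\Gamma^j([0,1])>\varepsilon_1,\qquad\int_B(h^j_0-h^j_1)\to0.
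\]
Pass to a subsequence along which $a^j\to a$ and $\Gamma^j([0,\cdot])\to F$ uniformly on $[0,1]$, and the closures of $\{(t,u^j_t):t\in E^j\cap[0,1]\}$ converge in the Hausdorff distance to a compact set $K$. Both $a$ and $F$ are $1$-Lipschitz, the path $a$ has diameter $1/A$, and $F(0)=0$, $F(1)\ge\varepsilon_1$.

If the projection of $K$ to $B$ lay in a hyperplane, \eqref{thin} would give $F(1)\le\varepsilon_*/4+C_1/A\le\varepsilon_*/2<\varepsilon_1$. So this projection contains $m+1$ affinely independent points. Consequently the convex hulls $P_j$ of $\{u^j_t:t\in E^j\cap[0,1]\}$ have volume bounded away from zero for large $j$.

Next we show that
\begin{equation}\label{both}
a_s(v)\le a_t(v)\qquad\text{for all }(t,v)\in K\text{ and all }s\in[0,1].
\end{equation}
Suppose that $a_s(v)-a_t(v)=2\delta>0$. The function $\phi_j=a^j_s-h^j_1$ is concave, and $\phi_j(u^j_{t'})\ge(a^j_s-a^j_{t'})(u^j_{t'})$ for $t'\in E^j\cap[0,1]$. Hence $\phi_j\ge-1$ on $P_j$ and, for large $j$, $\phi_j(v_j)\ge\delta$ at some $v_j\in P_j$. With $\theta=\delta/(2+2\delta)$, concavity gives $\phi_j\ge\delta/2$ on $(1-\theta)v_j+\theta P_j$. Since $h^j_0-h^j_1\ge\max\{\phi_j,0\}$, this contradicts $\int_B(h^j_0-h^j_1)\to0$, and \eqref{both} follows.

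Let $t\in(0,1)$ be a point where $a$ and $F$ are differentiable, and put $I_\rho=[t,t+\rho]$.

If $\dot a_t=0$, the diameter of $a$ on $I_\rho$ is $o(\rho)$. Apply \eqref{key} to $a^j$ on $I_\rho$ with any $\varepsilon>\varepsilon_*$, and let $j\to\infty$ and then $\rho\to0$. This yields $F'(t)\le\varepsilon_*$.

If $\dot a_t\ne0$, we show that $F'(t)=0$. This is clear when $K_t=\{v:(t,v)\in K\}$ is empty, since $F$ is then constant near $t$. Otherwise \eqref{both} gives $\dot a_t(v)=0$ for $v\in K_t$. Thus $H=\{v:\dot a_t(v)=0\}$ is a hyperplane containing $K_t$, and $D_H(I_\rho)=o(\rho)$ for the path $a$. Given $\varepsilon>0$, take $\eta$ from Step 1. By compactness of $K$, for small $\rho$ and then large $j$, all $u^j_{t'}$ with $t'\in E^j\cap I_\rho$ are within $\eta$ of $K_t$. So \eqref{thin} gives $0\le F'(t)\le\varepsilon$, and $\varepsilon$ is arbitrary.

The set where $\dot a_t\neq0$ has measure at least $1/A$. Therefore $F(1)\le\varepsilon_*(1-1/A)<\varepsilon_1$. This contradiction proves \eqref{alt}.

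\emph{Step 3: summation.} Take any nonconstant supported path and parametrize it by arc length. This preserves $\Gamma(J)$ and $D(J)$ and does not increase $|J|$. An interval $I$ shorter than every affine piece satisfies $|I|\le2D(I)$. Starting from the left end of $J$, cut off the shortest possible block, and repeat. Since $A>2$, the process stops after finitely many steps. By continuity, it leaves an interval $I$ with $|I|\le A\,D(I)$. The function $W$ is nonincreasing and drops by at most $\vol(B)D(J)$ on $J$. Hence \eqref{alt} gives
\[
\Gamma(J)\le\varepsilon_1|J|+\big(A+\vol(B)/c\big)D(J).
\]
As $\varepsilon_1<\varepsilon_*$, this contradicts the definition of $\varepsilon_*$. Thus $\varepsilon_*=0$.
\end{proof}

\begin{corollary}\label{c:disc}
For every $n$ and $\varepsilon>0$ there are $\eta,C>0$ with the following property. Let $x_0,\ldots,x_N\in\mathbb R^n$ and $0=\tau_0\le\cdots\le\tau_N$ satisfy $|x_{k+1}-x_k|\le\tau_{k+1}-\tau_k$. Let $|u_k|\le1$ and $\gamma_k\ge0$ satisfy
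\[
\langle u_k,x_k-x_j\rangle\ge\gamma_k-\eta(\tau_j-\tau_k),\qquad0\le k<j\le N.
\]
Then $\sum_{k<N}\gamma_k\le\varepsilon\tau_N+C\diam\{x_0,\ldots,x_N\}$.
\end{corollary}
\begin{proof}
Take $C$ from Proposition \ref{p:key} for $(n,\varepsilon/4)$, and let $\eta=\min\{1,\varepsilon/(2C)\}$. Let $x(t)$ be the polygonal path with $x(\tau_k)=x_k$, and put $a_t(v)=(\langle v,x(t)\rangle-\eta t)/2$. If $\gamma_k>0$, then $\tau_k<\tau_{k+1}$ and $a_s(u_k)\le a_{\tau_k}(u_k)-\gamma_k/2$ for all $s\ge\tau_{k+1}$. Include in $E$, with direction $u_k$, the initial part of $[\tau_k,\tau_{k+1})$ along which $a_t(u_k)$ drops by $\gamma_k/2$. The result is a supported path with $2\Gamma(J)=\sum\gamma_k$ and $2D(J)\le\diam\{x_k\}+\eta\tau_N$. Now apply \eqref{key}.
\end{proof}

\begin{lemma}\label{l:anchor}
For every $n$ and $\varepsilon>0$ there are $\eta,A>0$ with the following property. Let $z,x_0,\ldots,x_N\in\mathbb R^n$ and $R>0$ satisfy $|x_0-z|\le R$, and put $\tau_k=\sum_{i<k}|x_{i+1}-x_i|$. Suppose that $|u_k|\le1$, $\gamma_k\ge0$ and
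\begin{itemize}
\item[i)] $\langle u_k,x_k-y\rangle\ge\gamma_k-\eta|x_k-y|$ for $k<N$ and $y\in\{z,x_{k+1},\ldots,x_N\}$;
\item[ii)] $\sum_{i<k}\gamma_i\ge\varepsilon\tau_k$ for $k\le N$.
\end{itemize}
Then $\tau_N\le AR$.
\end{lemma}
\begin{proof}
Take $\eta,C$ from Corollary \ref{c:disc} for $\varepsilon/4$. We may assume that $z=0$ and $R=1$. Put $\rho_k=1+\tau_k$, $y_k=x_k/\rho_k$ and $\tau'_k=2\ln\rho_k$. Then $|y_k|\le1$ and
\[
|y_{k+1}-y_k|\le2(1-\rho_k/\rho_{k+1})\le\tau'_{k+1}-\tau'_k.
\]
For $j>k$ and $\theta=\rho_k/\rho_j$ we have $\rho_k(y_k-y_j)=\theta(x_k-x_j)+(1-\theta)x_k$. Both summands have norm at most $(1-\theta)\rho_k$. So item i gives
\[
\langle u_k,y_k-y_j\rangle\ge\frac{\gamma_k}{\rho_k}-2\eta(1-\theta)\ge\frac{\gamma_k}{\rho_k}-\eta(\tau'_j-\tau'_k).
\]
By Corollary \ref{c:disc}, $\sum\gamma_k/\rho_k\le(\varepsilon/2)\ln\rho_N+2C$. On the other hand, the weights $1/\rho_k$ are nonincreasing, so item ii and summation by parts give
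\[
\sum_{k<N}\frac{\gamma_k}{\rho_k}\ge\varepsilon\sum_{k<N}\frac{\rho_{k+1}-\rho_k}{\rho_k}\ge\varepsilon\ln\rho_N.
\]
The lemma follows with $A=e^{4C/\varepsilon}$.
\end{proof}

\section{Sweeping modulus}\label{s:mod}
In this section we define the quantity that takes the place of {\bf h2}, and we estimate it. A point that must stay inside a shrinking level set is forced to move. The modulus is the largest fraction of a long trip near $\bar p$ that can be forced in this way.

\begin{definition}
Let $\bar p\in\dom f$ and $r>0$. An $r$-chain of $f$ at $\bar p$ is a finite sequence $(q_k,t_k)_{k=0}^N$ with
\[
f(\bar p)+r>t_0\ge\cdots\ge t_N>f(\bar p),\qquad q_k\in L_f(t_k)\cap B_r(\bar p).
\]
Its length and its forced length are, respectively,
\[
\ell=\sum_{k<N}d(q_k,q_{k+1}),\qquad G=\sum_{k<N}d\big(q_k,L_f(t_{k+1})\big).
\]
The sweeping modulus $\mu_f(\bar p)$ is the infimum of the numbers $\varepsilon\ge0$ for which there are $r,C>0$ such that $G\le\varepsilon\ell+C$ for all $r$-chains.
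\end{definition}
Since $G\le\ell$, we always have $\mu_f(\bar p)\le1$. Since $\bar p\in L_f(t_{k+1})$, every term of $G$ is less than $r$ and is attained in $B_{2r}(\bar p)$. In particular, $\mu_f(\bar p)$ depends only on the restriction of $f$ to a neighborhood of $\bar p$.

\subsection{Sweeping modulus of nearly quasiconvex and KL functions}
We measure the nonconvexity of a level set by Federer's inequality for sets of positive reach \cite{Fed}.

\begin{definition}\label{d:def}
The function $f$ has defect at most $\sigma\ge0$ at $\bar p\in\dom f$ if there are a convex ball $V$ centered at $\bar p$ and numbers $\kappa(t)\ge0$, defined for $t>f(\bar p)$ close to $f(\bar p)$, such that
\begin{equation}\label{reach}
\langle u,\exp_p^{-1}z\rangle\le\kappa(t)\,d^2(p,z)
\end{equation}
for all $p,z\in L_f(t)\cap V$ and all normals $u$ to $L_f(t)$ at $p$, and
\[
\limsup_{t\downarrow f(\bar p)}\kappa(t)\Delta(t)\le\sigma,\qquad\text{where}\quad\Delta(t)=\sup_{p\in L_f(t)\cap V}d\big(p,L_f(f(\bar p))\big).
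\]
If $\sigma=0$, we call $f$ nearly quasiconvex at $\bar p$.
\end{definition}

\begin{remark}\label{r:qc}
The function $\Delta$ is nondecreasing. By compactness and lower semicontinuity, $\Delta(t)\to0$ as $t\downarrow f(\bar p)$. So any bounded $\kappa$ makes $f$ nearly quasiconvex. If $f$ is geodesically quasiconvex near $\bar p$, the first variation formula gives \eqref{reach} with $\kappa=0$.
\end{remark}

\begin{proposition}\label{p:defect}
For every $n$ and $\varepsilon>0$ there are $\sigma,C>0$ with the following property. If $\dim M=n$ and $f$ has defect at most $\sigma$ at $\bar p$, then, for small $r$, all $r$-chains satisfy
\[
G\le\varepsilon\ell+C\Delta(t_0).
\]
In particular, $\mu_f(\bar p)=0$ if $f$ is nearly quasiconvex at $\bar p$.
\end{proposition}
\begin{proof}
Take $\eta,A$ from Lemma \ref{l:anchor} for $\varepsilon/4$, and put
\[
A'=1+(4A+1)/\varepsilon,\qquad\sigma=\eta/(128A').
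\]
Let $x(\cdot)$ be normal coordinates at $\bar p$. In these coordinates the metric tensor tends to the identity at $\bar p$, and $\exp_p^{-1}y=x(y)-x(p)+O(d^2(p,y))$. We can therefore choose $r$ so small that $B_{2r}(\bar p)\subset V$, that $\kappa(t)\Delta(t)\le2\sigma$ for $0<t-f(\bar p)<r$, and that on $B_{2r}(\bar p)$:
\begin{itemize}
\item Riemannian and coordinate distances agree within a factor $2$;
\item the cosine of the angle between $\exp_p^{-1}q$ and $\exp_p^{-1}y$ is within $\eta/16$ of the cosine of the Euclidean angle between $x(q)-x(p)$ and $x(y)-x(p)$.
\end{itemize}

Given an $r$-chain, put
\[
g_k=d(q_k,L_f(t_{k+1})),\qquad H_k=\sum_{i<k}\big(g_i-\varepsilon d(q_i,q_{i+1})\big),
\]
and let $\ell(i,j)$ be the length between the indices $i$ and $j$. We must bound $H_N$. Note that $g_k\le\min\{\Delta(t_k),d(q_k,q_{k+1})\}$. For $R\in2^{\mathbb Z}$, the indices with $R/2<\Delta(t_k)\le R$, if there are any, form an interval $[a,b]$. We claim that
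\begin{equation}\label{group}
H_b-H_a\le4AR.
\end{equation}
The step leaving this interval adds at most $R$ to $H$, and steps with $\Delta(t_k)=0$ do not increase $H$. So summing \eqref{group} over the dyadic $R<2\Delta(t_0)$ proves the proposition with $C=4(4A+1)$.

Let $c$ minimize $H$ on $[a,b]$. Since $H_b-H_a\le H_b-H_c\le\ell(c,b)$, it suffices to show that $\ell(c,b)\le4AR$. Suppose not, and let $e\le b$ be the first index with $\ell(c,e)>4AR$. By the choice of $c$,
\begin{equation}\label{prefix}
\sum_{c\le i<k}g_i\ge\varepsilon\,\ell(c,k),\qquad c\le k\le e.
\end{equation}
In particular, $\varepsilon\ell(c,e)\le\ell(c,e-1)+R\le(4A+1)R$. Let $z$ be a point of $L_f(f(\bar p))$ nearest to $q_c$. Then $z\in B_{2r}(\bar p)$ and $d(q_c,z)\le R$. Hence the set $\{z,q_c,\ldots,q_e\}$ has diameter at most $A'R$.

We apply Lemma \ref{l:anchor} to $x(z),x(q_c),\ldots,x(q_e)$, with $\gamma_k=g_k/2$. Item ii holds with $\varepsilon/4$ by \eqref{prefix}. For item i, take $u_k=0$ if $g_k=0$. Otherwise let $p_k$ be a point of $L_f(t_{k+1})$ nearest to $q_k$, and let $u_k$ be the unit vector along $x(q_k)-x(p_k)$. Every $y\in\{z,q_{k+1},\ldots,q_e\}$ belongs to $L_f(t_{k+1})$, and so
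\[
d(p_k,y)\le2d(q_k,y)\le2A'R\le4A'\Delta(t_{k+1}).
\]
The vector $g_k^{-1}\exp_{p_k}^{-1}q_k$ is a normal to $L_f(t_{k+1})$. By \eqref{reach}, if $y\ne p_k$, the cosine of its angle with $\exp_{p_k}^{-1}y$ is at most $8A'\sigma=\eta/16$. Therefore
\[
\langle u_k,x(y)-x(p_k)\rangle\le\frac\eta8|x(y)-x(p_k)|\le\eta|x(y)-x(q_k)|.
\]
Together with $\langle u_k,x(q_k)-x(p_k)\rangle\ge g_k/2$, this gives item i. Since $|x(q_c)-x(z)|\le2R$, the lemma bounds the coordinate length by $2AR$. Thus $\ell(c,e)\le4AR$, a contradiction.
\end{proof}

The next statement is a local form of the link between the KL inequality and the motion of level sets found in \cite[Corollary 4]{BDLM}.

\begin{proposition}\label{p:KL}
If $f$ is KL at $\bar p$, then $\mu_f(\bar p)=0$.
\end{proposition}
\begin{proof}
Assume that $f(\bar p)=0$, and take $r\le r_0/2$ such that $B_{2r}(\bar p)$ is a convex ball. Consider a step of an $r$-chain and a number $0<\rho<d(q_k,L_f(t_{k+1}))$. Then $\delta=\varphi(t_k)-\varphi(t_{k+1})>0$. The function
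\[
\Psi=\varphi(\max\{f,t_{k+1}\})+\delta\rho^{-2}d^2(\cdot,q_k)
\]
is lower semicontinuous and coercive, so it has a minimizer $z$. From $\Psi(z)\le\Psi(q_k)\le\varphi(t_k)$ we get $d(z,q_k)\le\rho$, and then $t_{k+1}<f(z)\le t_k$. Near $z$ we have $f\ge\varphi^{-1}(\Psi(z)-\delta\rho^{-2}d^2(\cdot,q_k))$, with equality at $z$. This gives $v\in\hat\partial f(z)$ with $\varphi'(f(z))\|v\|\le2\delta/\rho$, so $\rho\le2\delta$ by \eqref{KL}. Consequently each term of $G$ is at most $2(\varphi(t_k)-\varphi(t_{k+1}))$, and $G\le2\varphi(r)$.
\end{proof}

\subsection{Sweeping modulus of minima and compositions}
\begin{definition}
Let $\Phi$ map a neighborhood of $\bar p$ into a manifold $M'$, and let $S\subset M'$. We call $\Phi$ regular at $\bar p$ relative to $S$ if, for some $K'$,
\[
d(q,\Phi^{-1}(z))\le K'd(\Phi(q),z)
\]
for all $q$ near $\bar p$ and all $z\in S$ near $\Phi(\bar p)$.
\end{definition}
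This is metric regularity with targets restricted to $S$. Bi-Lipschitz homeomorphisms between open sets and $C^1$ submersions are regular relative to every $S$.

\begin{proposition}\label{p:calc}
Let $\bar p\in\dom f$.
\begin{itemize}
\item[i)] If $f=\min\{f_1,\ldots,f_m\}$ and $I(\bar p)=\{i:f_i(\bar p)=f(\bar p)\}$, then $\mu_f(\bar p)\le\sum_{i\in I(\bar p)}\mu_{f_i}(\bar p)$.
\item[ii)] If $f=g\circ\Phi$, where $\Phi$ is $K$-Lipschitz and regular at $\bar p$ relative to $\dom g$ with constant $K'$, then $\mu_f(\bar p)\le KK'\mu_g(\Phi(\bar p))$.
\end{itemize}
\end{proposition}
\begin{proof}
For item i, lower semicontinuity gives $f_i>f(\bar p)+r$ on $B_r(\bar p)$ when $i\notin I(\bar p)$ and $r$ is small. So each index $k$ of an $r$-chain of $f$ can be labeled by some $i\in I(\bar p)$ with $f_i(q_k)\le t_k$. The pairs labeled $i$ form an $r$-chain of $f_i$ of length at most $\ell$. Let $G_i$ be its forced length. If $k<k'$ are consecutive indices labeled $i$, then $L_{f_i}(t_{k'})\subset L_f(t_{k+1})$, and so
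\[
d(q_k,L_f(t_{k+1}))\le d(q_k,L_{f_i}(t_{k'})).
\]
The last index with a given label contributes at most $r$ to $G$. Hence $G\le\sum_iG_i+mr$, and item i follows.

For item ii, the pairs $(\Phi(q_k),t_k)$ form a $(1+K)r$-chain of $g$ at $\Phi(\bar p)$, of length at most $K\ell$. A point $z_k\in L_g(t_{k+1})$ nearest to $\Phi(q_k)$ lies in $\dom g$, within $2Kr$ of $\Phi(\bar p)$. Since $\Phi^{-1}(z_k)\subset L_f(t_{k+1})$, for small $r$ we have $d(q_k,L_f(t_{k+1}))\le K'd(\Phi(q_k),z_k)$. So $G$ is at most $K'$ times the forced length of the image chain, and item ii follows.
\end{proof}

\section{Proximal Point Method without Convexity}\label{s:ppm}
This section is devoted to the following result.

\begin{theorem}\label{main}
Let $M$ be a complete Riemannian manifold of dimension $n$, and let $f:M\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and bounded below. Take $p^0\in\dom f$ and $0<\lambda_k\le\bar\lambda$. Then each subproblem in \eqref{PPM} has a solution and, however these solutions are selected, all accumulation points of $\{p^k\}$ are stationary. If one accumulation point $\bar p$ satisfies
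\begin{equation}\label{half}
\mu_f(\bar p)<\frac12,
\end{equation}
then $\sum_kd(p^k,p^{k+1})<\infty$ and $\{p^k\}$ converges to $\bar p$. Condition \eqref{half} holds in each of the following cases.
\begin{itemize}
\item[a)] The function $f$ has defect at most $\sigma_n$ at $\bar p$. In this case, for all large $k$,
\begin{equation}\label{tail}
d(p^k,\bar p)\le\sum_{j\ge k}d(p^j,p^{j+1})\le C_n\Delta(f(p^k)).
\end{equation}
The constants $\sigma_n,C_n>0$ depend only on $n$.
\item[b)] Near $\bar p$ we have $f=\min_{1\le i\le m}g_i\circ\Phi_i$, where $g_i$ is lower semicontinuous on a manifold $M_i$ and $\Phi_i$ is a Lipschitz map into $M_i$. For each $i$ attaining the minimum at $\bar p$, the map $\Phi_i$ is regular at $\bar p$ relative to $\dom g_i$, and $g_i$ is nearly quasiconvex or KL at $\Phi_i(\bar p)$.
\end{itemize}
Convergence can fail if \eqref{half} is relaxed to $\mu_f(\bar p)\le1/2$, or if the defect in item a is only assumed finite. This happens even for a $C^\infty$ function on the Euclidean plane satisfying {\bf h1} and {\bf h3}.
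\end{theorem}

The following consequence for problem \eqref{P} is immediate.

\begin{corollary}\label{c:min}
In the setting of Theorem \ref{main}, assume that
\begin{itemize}
\item[{\bf h2$'$)}] $\mu_f<1/2$ at every point of $U^*$;
\item[{\bf h3$'$)}] every stationary point in $L_f(f(p^0))$ belongs to $U^*$.
\end{itemize}
If $\{p^k\}$ has an accumulation point, for instance if $L_f(f(p^0))$ is bounded, then it has finite length and converges to a point of $U^*$.
\end{corollary}

\begin{remark}
Corollary \ref{c:min} contains the convergence statement of \cite[Theorem 4.1]{BFO}. Under the hypotheses of that theorem, $L_f(c)$ is a neighborhood of $U^*$, so {\bf h2} gives $\mu_f=0$ on $U^*$. By {\bf h3}, a stationary point in $L_f(f(p^0))$ lies in $L_f(c)$. The directional derivatives of $f$ there are nonnegative, so the point is a minimizer by {\bf h2}. Finally, {\bf h3} and Lemma \ref{l:basic} below show that eventually $p^{k+1}$ is the projection of $p^k$ onto a convex level set containing $U^*$. On a Hadamard manifold such a projection does not increase the distance to any minimizer, so $\{p^k\}$ is bounded by {\bf h1}.
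\end{remark}

\begin{remark}
For a maximum of finitely many $C^1$ functions, item a lets the size of the subgradients compensate for a failure of {\bf h2}. Suppose that, for $p,z\in V$ with $f(z)\le f(p)=t$, where $t>f(\bar p)$, and for $y\in\partial^\circ f(p)$,
\[
f(z)\ge f(p)+\langle y,\exp_p^{-1}z\rangle-\rho(t)d^2(p,z),\qquad\|y\|\ge\delta(t)>0.
\]
By the Fritz John conditions, every normal to $L_f(t)$ at $p$ has the form $y/\|y\|$. So \eqref{reach} holds with $\kappa=\rho/\delta$, and it suffices that $\rho(t)\Delta(t)\le\sigma_n\delta(t)$ for $t$ near $f(\bar p)$. Assumption {\bf h2} corresponds to $\rho=0$.
\end{remark}

Two lemmas precede the proof. In both, $f$, $p^0$ and $\lambda_k$ are as in Theorem \ref{main}, and $d_k=d(p^k,p^{k+1})$. The first collects standard facts; the view of a proximal step as a projection onto a level set is used in \cite{BDLM,DDDL}.

\begin{lemma}\label{l:basic}
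Each subproblem in \eqref{PPM} has a solution, $\{f(p^k)\}$ is nonincreasing, and:
\begin{itemize}
\item[i)] $d_k=d(p^k,L_f(f(p^{k+1})))$;
\item[ii)] there are $v_k\in\hat\partial f(p^{k+1})$ with $\|v_k\|=\lambda_kd_k\to0$;
\item[iii)] every accumulation point $\bar p$ is stationary, and $f(p^k)\to f(\bar p)$.
\end{itemize}
\end{lemma}
\begin{proof}
The objective in \eqref{PPM} is lower semicontinuous and coercive, so it has a minimizer. For all $z\in M$,
\begin{equation}\label{opt}
f(p^{k+1})+\frac{\lambda_k}2d_k^2\le f(z)+\frac{\lambda_k}2d^2(z,p^k).
\end{equation}
Taking $z\in L_f(f(p^{k+1}))$ gives item i. Taking $z=p^k$ gives monotonicity and $(\lambda_kd_k)^2\le2\bar\lambda(f(p^k)-f(p^{k+1}))\to0$.

If $d_k=0$, then $0\in\hat\partial f(p^{k+1})$ by \eqref{opt}. Otherwise choose $w\ne p^{k+1}$ close to $p^{k+1}$ on a minimizing geodesic from $p^k$ to $p^{k+1}$. The function $d(\cdot,w)+d(w,p^k)$ majorizes $d(\cdot,p^k)$, agrees with it at $p^{k+1}$, and is smooth there with unit gradient. Substituting it in \eqref{opt} gives item ii.

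Finally, put $\delta_k=d(p^{k+1},\bar p)$. With $z=\bar p$, \eqref{opt} yields $f(p^{k+1})\le f(\bar p)+\lambda_kd_k\delta_k+\bar\lambda\delta_k^2/2$. Along a subsequence $\delta_k\to0$, so $\lim f(p^k)\le f(\bar p)$. Lower semicontinuity gives equality, and stationarity follows from item ii.
\end{proof}

\begin{lemma}\label{l:length}
If an accumulation point $\bar p$ satisfies \eqref{half}, then $\sum_kd_k<\infty$.
\end{lemma}
\begin{proof}
If $f(p^k)=f(\bar p)$ for some $k$, the sequence is constant from then on. So assume that $f(p^k)>f(\bar p)$ for all $k$. Choose $\varepsilon<1/2$, $r$ and $C$ such that $G\le\varepsilon\ell+C$ for all $r$-chains. After discarding finitely many terms, $f(p^0)<f(\bar p)+r$.

Suppose that infinitely many iterates lie outside $B_{r/2}(\bar p)$. Choose $a_1<b_1<a_2<b_2<\cdots$ such that $d(p^{a_j},\bar p)\le2^{-j-1}r$ and $b_j$ is the first index after $a_j$ with $p^{b_j}\notin B_{r/2}(\bar p)$. Lemma \ref{l:basic} gives $d_k\le d(p^k,\bar p)$, so $p^{b_j}\in B_r(\bar p)$. Put $\ell_j=\sum_{a_j\le k<b_j}d_k$, and note that $\ell_j\ge r/4$.

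The pairs $(p^k,f(p^k))$ with $k\in\bigcup_{j\le J}[a_j,b_j]$ form an $r$-chain. By item i of Lemma \ref{l:basic}, its forced length is at least $\sum_{j\le J}\ell_j$. Since
\[
d(p^{b_j},p^{a_{j+1}})\le\ell_j+d(p^{a_j},\bar p)+d(\bar p,p^{a_{j+1}}),
\]
its length is at most $2\sum_{j\le J}\ell_j+r$. Hence $(1-2\varepsilon)Jr/4\le\varepsilon r+C$ for all $J$, which is impossible.

So a tail of the sequence lies in $B_{r/2}(\bar p)$. Every finite segment of this tail gives an $r$-chain with $G=\ell$, and therefore has length at most $C/(1-\varepsilon)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{main}}
\begin{proof}
Lemma \ref{l:basic} gives existence and stationarity. Under \eqref{half}, Lemma \ref{l:length} shows that $\{p^k\}$ has finite length, so it converges to its accumulation point $\bar p$.

For item a, take $\sigma_n$ and $C$ from Proposition \ref{p:defect} with $\varepsilon=1/4$. Then $\mu_f(\bar p)\le1/4$, so $p^k\to\bar p$. Estimate \eqref{tail} is trivial if the sequence is eventually constant. Otherwise, for large $k$, the same proposition applies to the chains $(p^j,f(p^j))_{j=k}^N$, which have $G=\ell$. This gives \eqref{tail} with $C_n=4C/3$.

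For item b, Propositions \ref{p:defect} and \ref{p:KL} give $\mu_{g_i}(\Phi_i(\bar p))=0$ for each $i$ attaining the minimum. Then $\mu_f(\bar p)=0$ by Proposition \ref{p:calc}.

The last assertion is proved in Example \ref{ex:sharp}.
\end{proof}

\section{Examples}\label{s:ex}
The first example lies in the class of \cite{BFO}, but is neither quasiconvex nor KL. The second is set on a manifold of nonzero curvature. The third establishes the sharpness statement of Theorem \ref{main}.

\subsection{Example}
By \cite[Section 4.3]{BDLM}, there is a convex $C^2$ function $g$ on $\mathbb R^2$, with minimum value $0$ and a compact set $D$ of minimizers, such that no $\varphi$ gives $\varphi'(g)\|\grad g\|\ge1$ on any set $\{0<g<r\}$. If $g$ were KL at every point of $D$, a finite sum of the local functions $\varphi$ would give such an inequality. So $g$ fails to be KL at some point of $D$, necessarily on its boundary. After a rigid motion this point is the origin and $D\subset\{x_1\ge0\}$. On $\mathbb R^3$ define
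\[
f(x)=\max\{g(x_1+x_3^2,x_2),\ x_3^2-1\}.
\]
This is a coercive convex function composed with the diffeomorphism $x\mapsto(x_1+x_3^2,x_2,x_3)$. Its level sets are compact and its stationary points are minimizers. By item b of Theorem \ref{main}, every sequence \eqref{PPM} with $0<\lambda_k\le\bar\lambda$ has finite length and converges to a minimizer. This holds for every complete Riemannian metric on $\mathbb R^3$.

The function $f$ is not KL at the origin, since its value and its Euclidean gradient at $(x_1,x_2,0)$ are those of $g$. For $0<s\le1$, the points $(-s^2,0,\pm s)$ are minimizers, but their midpoint is not. So in the Euclidean metric $f$ is not quasiconvex on any neighborhood of the origin, and {\bf h2} fails for every $c$.

\subsection{Example}
Let $M=\mathbb S^n_{++}$ be the Hadamard manifold of positive definite matrices considered in \cite{BFO}. Let $\Lambda(X)$ be the vector of logarithms of the eigenvalues of $X$, in decreasing order. The distance is $d(X,Y)=|\Lambda(X^{-1/2}YX^{-1/2})|$. The map $\Lambda$ is locally Lipschitz, with values in the cone $S=\{z:z_1\ge\cdots\ge z_n\}$.

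Write $X=Q\diag(e^{\Lambda(X)})Q^T$ with $Q$ orthogonal. For $z\in S$, the matrix $Y=Q\diag(e^z)Q^T$ satisfies $\Lambda(Y)=z$ and $d(X,Y)=|\Lambda(X)-z|$. So $\Lambda$ is regular relative to $S$, even at multiple eigenvalues. Congruences are isometries of $M$. Hence item b of Theorem \ref{main} applies at every point of the domain of
\[
f(X)=\min_{1\le i\le m}g_i\big(\Lambda(A_iXA_i^T)\big).
\]
Here the $A_i$ are any invertible matrices, and the $g_i$ are any lower semicontinuous quasiconvex functions that are bounded below and have domain in $S$.

\subsection{Example}\label{ex:sharp}
We modify the classical spiral counterexample to the convergence of gradient curves (see \cite{AMA}) so as to control the shape of its level sets. Outside the closed unit disc of $\mathbb R^2=\mathbb C$, write
\[
p=(1+s)e^{i\theta},\quad s>0,\qquad u=-\ln s-\theta.
\]
Let $c(u)=\cos(u/2)$. Fix a smooth real function $a$ with $a(u+2\pi)=-a(u)$, $a(\pi)=1$ and $a=0$ on $[-1,1]$. The number $w=c(u)+is\,a(u)$ never vanishes. Let $\beta(u,s)$ be the smooth branch of $2\arg w$ with $\beta(0,s)=0$. Then $|\beta|<\pi$ for $|u|<\pi$, $\beta(\pm\pi,s)=\pm\pi$, and $\beta-u$ is $2\pi$-periodic in $u$. Therefore
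\[
\tau=\theta+\beta(u,s)=-\ln s+(\beta-u)
\]
is a well defined smooth function of $p$, and
\begin{equation}\label{size}
|\tau+\ln s|\le2\pi.
\end{equation}
Put $f=\exp(-e^\tau)$ outside the disc and $f=0$ on it. As $s\to0$, each derivative of $\tau$ grows at most like a power of $1/s$. So $f$ is $C^\infty$, all its derivatives vanish on the unit circle, and $U^*$ is the disc.

With $b=ca'-ac'$, differentiation gives
\begin{equation}\label{dtau}
|w|^2d\tau=P\,d\theta+Q\,ds,\qquad P=|w|^2-2sb,\qquad Q=2(ca-b).
\end{equation}
The functions $P$ and $Q$ are smooth in $(u,s)$ up to $s=0$, and periodic in $u$. At $s=0$ we have $P=c^2$, and $Q=-1$ wherever $c=0$. So $(P,Q)$ is bounded away from zero for $0\le s\le s_0$, for some $s_0>0$. In particular $f$ has no stationary points with $0<s\le s_0$.

Take $q$ outside the disc and so close to it that $L_f(f(q))\subset\{|p|\le1+s_0\}$, which is possible by \eqref{size}. Then {\bf h3} holds at every level between $0$ and $f(q)$, by compactness. With $m=1$ and a large constant $\lambda_k=\lambda$, all hypotheses of \cite[Theorem 4.1]{BFO} hold except {\bf h2}.

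\begin{claim}\label{cl:div}
If $p^0\in L_f(f(q))\setminus U^*$ and $\lambda_k=\lambda>0$, then every point of the unit circle is an accumulation point of $\{p^k\}$.
\end{claim}
\begin{proof}
We have $p^{k+1}-p^k=-\grad f(p^{k+1})/\lambda$, so no iterate enters the disc. The sequence is bounded and its accumulation points are stationary, so $s_k\to0$. Moreover $d_k=O(s_{k+1}^2)$. We may thus choose the arguments $\theta_k\in\mathbb R$ so that $\theta_{k+1}-\theta_k\to0$, and then $u_{k+1}-u_k\to0$.

Suppose that $u_{k+1}\in(-1,1)+2\pi\mathbb Z$. Then $\tau-\theta$ is constant near $p^{k+1}$. So the step is counterclockwise and tangent, at $p^{k+1}$, to the circle of radius $1+s_{k+1}$. Hence $s_k-s_{k+1}\le d_k^2/2$ and, for large $k$,
\[
u_{k+1}-u_k=\ln\frac{s_k}{s_{k+1}}-\arctan\frac{d_k}{1+s_{k+1}}\le\frac{d_k^2}{2s_{k+1}}-\frac{d_k}2\le0.
\]
It follows that, for large $k$, the sequence $\{u_k\}$ cannot cross a multiple of $2\pi$ upwards. So it is bounded above, and $\theta_k=-\ln s_k-u_k\to+\infty$. Since $\theta_{k+1}-\theta_k\to0$, the claim follows.
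\end{proof}

\begin{claim}
The function $f$ has finite defect at every point of the unit circle.
\end{claim}
\begin{proof}
By \eqref{dtau}, the field $\nu=\grad f/\|\grad f\|$ is a smooth function of $(u,s,\theta)$ up to $s=0$, periodic in $u$ and $\theta$. So its derivative with respect to $p$ is $O(1/s)$. Let $p$ be a point with small $s>0$, and let $t=f(p)$. The only normal to $L_f(t)$ at $p$ is $\nu(p)$.

Consider the square centered at $p$, aligned with $\nu(p)$, whose side is a sufficiently small fixed multiple of $s$. In this square $f$ increases strictly in the direction $\nu(p)$, and the level curve through $p$ is a graph over its tangent line with second derivative $O(1/s)$. So \eqref{reach} holds with a constant $O(1/s)$ for $z$ in the square. For $z$ outside the square it holds by the Cauchy--Schwarz inequality. Finally, \eqref{size} gives $\Delta(t)\le e^{4\pi}s$. Hence we can take $\kappa(t)=O(1/\Delta(t))$.
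\end{proof}

By Claim \ref{cl:div} and Lemma \ref{l:length}, $\mu_f\ge1/2$ on the unit circle. Lemma \ref{l:app} in the Appendix gives the reverse inequality. Thus $\mu_f=1/2$ at every accumulation point of a nonconvergent sequence.

\section{Final Remarks}
Convexity near the solution set can be replaced by the inequality $\mu_f<1/2$, and no larger constant would do. This inequality is a sufficient condition; we do not claim that it is necessary for convergence for an individual function. Theorem \ref{main} also presupposes an accumulation point, which must come from coercivity or from another argument. Since Proposition \ref{p:key} is proved by compactness, we obtain no explicit value of $\sigma_n$. It would be of interest to find its order of magnitude as $n\to\infty$.

\section{Appendix}
Here $f$, $\tau$, $w$, $P$ and $Q$ are those of Example \ref{ex:sharp}, and $K$ denotes constants independent of the chain.

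\begin{lemma}\label{l:app}
For every $\bar p=e^{i\bar\theta}$, $\bar\theta\in[0,2\pi)$, we have $\mu_f(\bar p)\le1/2$.
\end{lemma}
\begin{proof}
The low level sets of $f$ are $S_T=U^*\cup\{\tau\ge T\}$ with $T$ large. By \eqref{dtau}, their normal speed is
\[
v=\frac1{\|\grad\tau\|}=\frac{|w|^2}{\sqrt{Q^2+P^2/(1+s)^2}}.
\]
For small $s$, the denominator is bounded below both by a positive constant and by $|P|/(1+s)$. Also $|w|^2=P+2sb$ and $|w|\,|\sin(\beta/2)|=s|a|$. On the curve $\{\tau=T\}$ we have $\beta=T-\theta$, so
\begin{equation}\label{speed}
v\le1+Ks,\qquad v\,\sin^2\frac{T-\theta}2\le Ks^2.
\end{equation}
Fix a point $y$ outside the disc and close to it. The nondecreasing function $T\mapsto d(y,S_T)$ vanishes for $T\le\tau(y)$. For larger $T$, the distance is attained at a point $p$ with $\tau(p)=T$ and $|p-y|\le|y|-1$. Following the flow of $\grad\tau/\|\grad\tau\|^2$ from $p$ shows that this function is Lipschitz, with derivative at most $v(p)$ almost everywhere.

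Take an $r$-chain with $r$ small, and write $L_f(t_k)=S_{T_k}$, so that $T_0\le\cdots\le T_N$. Let $\theta_k\in(\bar\theta-1,\bar\theta+1)$ be the argument of $q_k$. Put
\[
W_j=\bar\theta+2\pi j+[-\pi,\pi),\qquad\delta_j=e^{-\pi j}.
\]
Only intervals $W_j$ with large $j$ contain some $T_k$. If $T_k\in W_j$, then $d(q_k,U^*)\le K\delta_j^2$ by \eqref{size}. At most one step leaves $W_j$, and it contributes at most $K\delta_j^2$ to $G$.

Now let $T_k,T_{k+1}\in W_j$ and $T\in[T_k,T_{k+1}]$, with $q_k\notin S_T$. A point $p\in S_T$ nearest to $q_k$ has $s\le K\delta_j^2$ and argument within $K\delta_j^2$ of $\theta_k$. By \eqref{speed}, $v(p)\le1+K\delta_j^2$. Since $|T-2\pi j-\theta_k|\le\pi+1$, \eqref{speed} also gives $v(p)\le K\delta_j^2$ when $|T-2\pi j-\theta_k|>\delta_j$. Integrating in $T$, we obtain
\[
d(q_k,S_{T_{k+1}})\le|I_k|+K\delta_j^2(T_{k+1}-T_k),
\]
where $I_k=[T_k,T_{k+1}]\cap(2\pi j+\theta_k+[-\delta_j,\delta_j])$.

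For fixed $j$, the nonempty intervals $I_k$ are ordered and do not overlap. If $k'$ and $k''$ are the first and the last of their indices, their total length is at most
\[
\theta_{k''}-\theta_{k'}+2\delta_j\le\sum_{k'\le k<k''}\max\{\theta_{k+1}-\theta_k,0\}+2\delta_j.
\]
We sum over $j$, and use that $|\theta_N-\theta_0|\le2$ and that the argument is $(1-r)^{-1}$-Lipschitz on $B_r(\bar p)$. This gives
\[
G\le\sum_{k<N}\max\{\theta_{k+1}-\theta_k,0\}+K\le\frac{\ell}{2(1-r)}+K+1.
\]
Since $r$ can be taken arbitrarily small, the lemma follows.
\end{proof}

\end{document}
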